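# On inference for the infectiousness effect in the presence of arbitrary interference

Claude

*Autonomous unpublished manuscript*

## Abstract

A vaccine has an infectiousness effect when vaccinating a person who becomes infected anyway changes the outcomes of others. Existing bounds on this principal stratum effect treat households as isolated replicates. We show that it can be tested, and bounded from below, from the final outcome of one epidemic in one connected population.

Suppose that each person's probability of vaccination, given the treatments of all others, has a known upper bound, as under Bernoulli randomization. With no restriction on interference, a binomial test is then valid in finite samples for the hypothesis that withdrawing the vaccine from a case never changes who is infected. A small correction gives a lower confidence limit for the number of vaccinations of cases that were essential to the observed outcome. The correction raises the limiting one-sided 5% critical value from 1.645 to 1.74, and it is unnecessary when transmission is pairwise and monotone. When vaccination never causes an infection, we also define the number of infections averted through reduced infectiousness and give a finite sample lower limit for it.

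In two settings, the tests detect every departure from the hypothesis that any valid test can detect. These are independent households of any size with sufficiently rare outbreaks, and Reed–Frost epidemics on regular networks with outside exposure and all-or-nothing protection.

## 1 Introduction

A vaccine is said to have an infectiousness effect when vaccinating a person who becomes infected anyway protects other people. Comparing vaccinated with unvaccinated cases does not establish such an effect, even in a randomized trial, because the vaccine also determines who becomes a case. Tchetgen Tchetgen and VanderWeele (2012, Section 6) defined the effect for isolated two-person households by principal stratification (Frangakis and Rubin, 2002). They asked how it could be tested and bounded. They also called for a framework covering mediation together with interference, and interference between as well as within groups.

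VanderWeele and Tchetgen Tchetgen (2011) and Halloran and Hudgens (2012) obtained bounds for isolated pairs with a known index case. Without interference between units, Nolen and Hudgens (2011) gave exact tests within principal strata. Kwon and Roth (2024) gave sharp tests and bounds for effects that bypass a mediator, related to the instrumental inequalities of Balke and Pearl (1997). Ogburn and VanderWeele (2017) and Cai, Kenah and Crawford (2021) treated larger groups, using infection times and assumptions of no unmeasured confounding.

A separate literature allows interference between groups but studies other effects. Sävje, Aronow and Hudgens (2021) limit the amount of interference, and He and Tchetgen Tchetgen (2026) require a known network. Rosenbaum (2007) and Choi (2017, 2021) need neither. They compare the trial with a fixed counterfactual, such as treating nobody, and that comparison does not separate infectiousness from susceptibility.

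In this paper we show that inference on the infectiousness effect needs neither isolated households nor a transmission model. Call a case *lone* if nobody else in the household is infected. Suppose the vaccine is assigned by coin tosses, never harms its recipient, and has no infectiousness effect. Then vaccinees cannot be over-represented among lone cases, or among any other set of cases picked by looking at who was infected. The binomial tail probability is a valid p-value however the households interact. Our main result turns an observed excess into a finite sample lower confidence limit, again for arbitrary interference. No infection times or index cases are used, and susceptibility and infectiousness may be associated in any way.

Section 2 gives notation and Section 3 defines the estimands. Section 4 contains the results for randomized studies, and Section 5 extends them to observational studies with known bounds on the treatment probabilities. Section 6 gives conditions under which the procedures cannot be improved, and Section 7 concludes. Proofs are in the appendix.

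## 2 Preliminaries

### 2.1 Counterfactuals

Consider $n$ individuals, of whom those in a set $E$ are eligible for vaccination. We identify an allocation with the set $a\subseteq E$ of vaccinees, write $a_j=1(j\in a)$, and abbreviate $a\setminus\{j\}$ to $a\setminus j$. Let $Y(a)\subseteq\{1,\dots,n\}$ be the set of individuals infected by the end of the study under $a$. Its members are the *cases*. Until Section 6, the function $Y(\cdot)$ is fixed. Individuals may live in households, but we do not make the partial interference assumption of Hudgens and Halloran (2008).

The following assumptions are used only where stated.

**Assumption 1** (individual monotonicity). If $j\in Y(a)$, then $j\in Y(a\setminus j)$.

**Assumption 2** (monotonicity). If $a\subseteq a'$, then $Y(a')\subseteq Y(a)$.

**Assumption 3** (monotone pairwise transmission). There are indicators $e_j(a_j)$ and $e_{jk}(a_j,a_k)$, nonincreasing in each argument, such that $Y(a)$ is the set reachable from the sources $\{j:e_j(a_j)=1\}$ along the arcs $j\to k$ with $e_{jk}(a_j,a_k)=1$.

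Assumption 3 implies Assumption 2, which implies Assumption 1. In Assumption 3, $e_j$ records infection from outside and $e_{jk}$ records whether $j$, if infected, would infect $k$. This is the usual representation of the final outcome of a susceptible–infective–removed epidemic (Ludwig, 1975; Kenah and Robins, 2007). The indicators are unknown and otherwise unrestricted.

### 2.2 Treatment assignment

We observe a random allocation $A$, with distribution $\pi$, and the outcome $Y(A)$.

**Assumption 4.** For a known $\alpha\in(0,1)$, and with $\rho=(1-\alpha)/\alpha$,
$$\pi(a\setminus j)\ge\rho\,\pi(a)\qquad\text{for all } a \text{ and } j\in a .$$

Equivalently, each person's probability of vaccination, given all other treatments, is at most $\alpha$. This holds for Bernoulli assignment, the type B strategy of Tchetgen Tchetgen and VanderWeele (2012). Section 4.3 treats type A assignment, in which the number vaccinated is fixed.

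## 3 Causal estimands

### 3.1 The hypothesis of no infectiousness effect

Under Assumption 1, a vaccinated case would also have been a case without the vaccine. Any effect of that vaccination on others is therefore an effect within the always-infected principal stratum. We study the hypothesis
$$H_0:\qquad Y(a\setminus j)=Y(a)\quad\text{for all } a\text{ and all } j\in a\cap Y(a).$$
It holds exactly when Assumption 1 holds and all such principal stratum effects vanish. It allows any amount of direct protection, and any amount of spillover caused by preventing infections.

As in the original definition, the effect is defined by final infection status. If the vaccine delays a person's infection and the delay changes who else is infected, this counts as an infectiousness effect.

### 3.2 Essential vaccinations

A *selection rule* picks a set of cases $S(y,a)\subseteq y\cap E$. It is *blinded* if
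$$S(y,a\setminus j)=S(y,a)\qquad\text{whenever } j\in S(y,a)\cap a .$$
Any rule that uses only baseline information, the set of cases and the treatments of non-cases is blinded. Selecting the eligible lone cases is one example. For a fixed blinded rule, write
$$S(a)=S(Y(a),a),\qquad V(a)=|S(a)\cap a|,\qquad U(a)=|S(a)\setminus a| .$$

Call $D\subseteq S(a)\cap a$ *dispensable* if $Y(a\setminus D')=Y(a)$ for every $D'\subseteq D$. Let $F(a)$ be the largest size of a dispensable set. The *number of essential vaccinations* is
$$K(a)=V(a)-F(a).$$
Thus $K(a)$ is the smallest number of selected cases who must keep their vaccine in order that withdrawing it from any of the rest changes nothing. We omit the argument when $a=A$.

This is a one-sided version of certificate complexity (Buhrman and de Wolf, 2002). Like the attributable effects of Rosenbaum (2001), it depends on the realized allocation. Under $H_0$ we have $K=0$. Let $K^*$ be its value when all eligible cases are selected. Subsets of dispensable sets are dispensable, so $K\le K^*$ for every rule.

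**Lemma 1.** *Under Assumption 3, $K(a)$ is the number of $j\in S(a)\cap a$ for which $Y(a\setminus j)\ne Y(a)$.*

Under pairwise transmission, then, $K$ counts the selected vaccinated cases who would have infected at least one more person had they not been vaccinated.

### 3.3 Infections averted through reduced infectiousness

We next ask how large the epidemic would have been if the vaccine stopped working once its recipient was infected. Under Assumption 2, this can be defined from $Y(\cdot)$ alone. Withdraw the vaccine from the cases, then from any new cases, and so on:
$$y_0=\emptyset,\qquad y_{t+1}=Y(a\setminus y_t).$$
The sequence increases to a limit $Y^\circ(a)$.

**Lemma 2.** *Suppose Assumption 2 holds.*

*(a) We have $Y(a)\subseteq Y^\circ(a)\subseteq Y(\emptyset)$, and $Y^\circ$ satisfies Assumption 2 and $H_0$.*

*(b) If $Z(\cdot)$ satisfies $H_0$ and $Y(a)\subseteq Z(a)$ for all $a$, then $Y^\circ(a)\subseteq Z(a)$ for all $a$. In particular, $Y^\circ=Y$ if and only if $Y$ satisfies $H_0$.*

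*(c) Under Assumption 3, $Y^\circ(a)$ is the epidemic obtained by replacing each $e_{jk}(a_j,a_k)$ by $e_{jk}(0,a_k)$.*

The overall number of infections averted therefore splits into two nonnegative parts:
$$|Y(\emptyset)|-|Y(A)|=\{|Y(\emptyset)|-|Y^\circ(A)|\}+\Delta,\qquad \Delta=|Y^\circ(A)|-|Y(A)| .$$
The first part is due to reduced susceptibility, and $\Delta$ is due to reduced infectiousness. VanderWeele, Tchetgen Tchetgen and Halloran (2012) decomposed the indirect effect in a pair in a similar way. The present definition allows feedback among any number of people and needs no intervention on infection status.

For the isolated pairs of Tchetgen Tchetgen and VanderWeele (2012), in their notation, $\Delta$ is the sum of $Y_{i2}(0,0)-Y_{i2}(1,0)$ over vaccinated households in the always-infected stratum.

## 4 Inference in randomized studies

### 4.1 Finite sample inference for essential vaccinations

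For integers $u\ge0$ and $f\ge1$, let $X$ be binomial with parameters $u+f$ and $\alpha$, and define
$$B(u,f)=\Pr(X\ge f),\qquad \tilde B(u,f)=\left[1+\Big(\frac{\rho f}{u+1}-1\Big)_+\frac{\Pr(X\le f-1)}{\Pr(X=f-1)}\right]^{-1}.$$
Set both equal to 1 for $f\le0$. Both are nonincreasing in $f$ and tend to zero. For $\gamma\in(0,1)$, let $f_\gamma(u)$ be the largest $f$ with $B(u,f)>\gamma$, and define $\tilde f_\gamma(u)$ in the same way from $\tilde B$.

**Theorem 1.** *Suppose Assumption 4 holds and the selection rule is blinded.*

*(a) For every $Y(\cdot)$ and every fixed integer $k\ge0$,*
$$\Pr\{K\le k,\ B(U,V-k)\le\gamma\}\le\gamma .$$
*In particular, rejecting $H_0$ when $B(U,V)\le\gamma$ is a test of level $\gamma$.*

*(b) For every $Y(\cdot)$,*
$$\Pr\{K\ge V-\tilde f_\gamma(U)\}\ge1-\gamma .$$

*(c) Under Assumption 3,*
$$\Pr\{K\ge V-f_\gamma(U)\}\ge1-\gamma .$$

Parts (a) and (b) assume nothing about the counterfactuals. A single vaccination may decide whether the whole population is infected. Assumption 1 is needed only to read a rejection as an infectiousness effect rather than as harm to a recipient.

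The limit in (c) is the binomial form of Rosenbaum's (2001) limit for an attributable effect, which was derived without interference. Pairwise transmission thus costs nothing, whatever the network. Completely arbitrary interference costs little more. For fixed $\alpha$ and $\gamma$, as $U\to\infty$, the limits in (b) and (c) equal
$$V-\frac{U}{\rho}-\{z+o(1)\}\frac{\sqrt{\alpha U}}{1-\alpha}. \tag{1}$$
In (c), $\Phi(z)=1-\gamma$. In (b), $z\Phi(z)/\phi(z)=1/\gamma-1$. Here $\Phi$ and $\phi$ are the standard normal distribution and density functions. For $\gamma=0.05$ the two values of $z$ are 1.645 and 1.74.

For example, suppose a trial with $\alpha=1/2$ has 150 vaccinated and 100 unvaccinated lone cases. With 95% confidence, $K\ge25$ under pairwise transmission and $K\ge23$ under arbitrary interference.

For Bernoulli assignment, the test of $H_0$ is closely related to the correlation inequality of Harris (1960). Part (b) does not follow by inverting (a), because $K$ varies among allocations that produce the same outcome. Its proof combines the double counting behind Sperner's theorem with a truncated solution of a binomial Stein equation (Stein, 1986).

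Outside Assumption 3, $K$ cannot be replaced by the simpler count in Lemma 1. Take $\alpha=1/2$ and many blocks of $m$ people who are always infected. Give each block one further member, who escapes exactly when at least $0.6m$ of the $m$ are vaccinated. Select the cases in the first block whose further member escapes. With enough blocks one exists with high probability, and then $V-U\ge0.2m$. Yet with probability tending to $2/3$ as $m$ grows, the threshold is exceeded and no single withdrawal from the selected block changes anything.

### 4.2 Finite sample inference for infections averted

Let
$$p(y,a)=B\big(|S(y,a)\setminus a|,\ |S(y,a)\cap a|\big)$$
be the p-value that would be computed if the set of cases were $y$. Define
$$L_\Delta=\min\{|y\setminus Y(A)|:\ y\supseteq Y(A),\ p(y,A)>\gamma\}, \tag{2}$$
with $\min\emptyset=\infty$. This is the smallest number of infections that must be added to the data before the test accepts.

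**Theorem 2.** *Under Assumptions 2 and 4, for any blinded rule, $\Pr(\Delta\ge L_\Delta)\ge1-\gamma$. For the lone case rule, with households of any sizes,*
$$L_\Delta\ge\min\{k+l:\ k,l\ge0,\ B(U+l,V-k)>\gamma\}. \tag{3}$$
*If in addition $\alpha\le1/2$, then*
$$L_\Delta\ge V-\frac U\rho-\frac1{1-\alpha}\sqrt{\frac{V\log(1/\gamma)}{2\alpha}} . \tag{4}$$

In a balanced trial, the excess of vaccinated over unvaccinated lone cases is therefore a lower bound on the number of infections averted through reduced infectiousness, up to a square root term. That term involves neither the population size nor the strength of interference between households. In the numerical example above, (3) gives $\Delta\ge22$.

### 4.3 A fixed number of vaccinees

If $|A|$ is fixed, Assumption 4 fails. A dose can instead be moved from a case to a non-case, provided that vaccinating a non-case has no effect.

**Assumption 5.** If $k\in E\setminus Y(a)$, then $Y(a\cup\{k\})=Y(a)$.

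This follows from Assumption 3. Together with $H_0$, it implies that a person's treatment can affect others only by changing that person's own outcome. This is the "non-bossiness" property of Satterthwaite and Sonnenschein (1981).

**Theorem 3.** *Suppose Assumption 5 holds, $\pi(a)$ depends only on $|a|$, and $S(y,a)=S(y)$ does not depend on $a$. Let $p(y,a)$ be the one-sided Fisher exact p-value for an excess of vaccinees in $S(y)$ relative to $E\setminus y$. Under $H_0$,*
$$\Pr\{p(Y(A),A)\le\gamma\}\le\gamma .$$
*Under Assumption 2, the limit (2) computed with this p-value satisfies $\Pr(\Delta\ge L_\Delta)\ge1-\gamma$.*

## 5 Inference in observational studies

We now let $\pi$ be the distribution of $A$ given the covariates and the counterfactuals $Y(\cdot)$.

**Assumption 6.** For known numbers $o_j>0$, $\pi(a)\le o_j\,\pi(a\setminus j)$ for all $a$ and $j\in a$.

Thus $o_j$ bounds the odds of vaccination of person $j$. Treatments may be dependent within and between groups. Bounded unmeasured confounding is accommodated by enlarging the $o_j$. The assumption also holds in a two-stage trial with Bernoulli assignment within groups, conditionally on the first stage.

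**Theorem 4.** *Suppose Assumption 6 holds and the rule is blinded. Let $s$ be any function of $(Y(A),S(A))$ with $0<s<1/\max_j o_j$. For every $Y(\cdot)$,*
$$\mathbb E\Big\{(1+s)^{V-K}\prod_{j\in S(A)\setminus A}(1-s\,o_j)\Big\}\le1 .$$
*Consequently, with probability at least $1-\gamma$,*
$$K\ge V-\frac{\log(1/\gamma)-\sum_{j\in S(A)\setminus A}\log(1-s\,o_j)}{\log(1+s)} .$$

For bounded odds, large $|S|$ and $s=|S|^{-1/2}$, this limit is
$$V-\sum_{j\in S(A)\setminus A}o_j+O(|S|^{1/2}).$$
It is an inverse probability weighted contrast with one individual weight per term. Weights for whole groups do not appear.

## 6 Limits on what can be learned

Throughout this section, eligible individuals are vaccinated independently with probability $\alpha$. We draw $Y(\cdot)$ at random, independently of $A$. A procedure is *valid* over a class if it has its nominal level for every fixed $Y(\cdot)$ in that class.

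### 6.1 Sharpness of the lower limits

Consider $N$ isolated, independent and identically distributed households of any fixed size, in which only member 1 is eligible. Let $p_t(y)$ be the probability that the household's set of cases is $y$ when member 1 receives treatment $t$. Put
$$\tau=\sum_{y\ni1}\{p_1(y)-p_0(y)\}_+ .$$

**Theorem 5.** *(a) Suppose Assumption 1 holds. Select member 1 whenever the household outcome $y$ contains 1 and $p_1(y)>p_0(y)$. The limit in Theorem 1(b) is then $\alpha\tau N+O_p(\sqrt N)$. Every lower confidence limit $L$ for $K^*$ that is valid over isolated households satisfying Assumption 1 obeys*
$$\Pr(L>\alpha\tau N+t\sqrt N)\le\gamma+e^{-2t^2}\qquad(t>0). \tag{5}$$

*(b) Suppose also that Assumption 2 holds, households are pairs, member 2 is infected only if member 1 is, and $\alpha\le1/2$. Then the lone case rule gives $L_\Delta\ge\alpha\tau N-O_p(\sqrt N)$. Every lower limit for $\Delta$ that is valid over such pairs obeys (5).*

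The rule in (a) need not be known in advance. A Bonferroni correction over the finitely many sets of household outcomes changes only the $O_p(\sqrt N)$ term.

The population bound $\tau$ is known (Halloran and Hudgens, 2012; Kwon and Roth, 2024). Theorem 5 shows that it is attained at the root-$N$ rate by limits that remain valid when the households are not isolated.

Useful upper limits for $\Delta$ are not available in the same generality. Take any population satisfying Assumption 3 in which an eligible person 1 is always a source. Alter it so that person 1, if unvaccinated, infects everyone. When person 1 is vaccinated, the data are unchanged, but $\Delta$ now equals the number of non-cases. An upper limit valid under Assumption 3 must therefore be vacuous with probability at least $\alpha-\gamma$ in the original population.

### 6.2 Testable implications in households of any size

Now let every member of each of $N$ isolated, independent and identically distributed households be eligible. Write $p(y\mid a)$ for the distribution of one household's outcome. Under $H_0$,
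$$p(y\mid a)\le p(y\mid a\setminus j)\qquad\text{for all } y,\ a\text{ and } j\in y\cap a. \tag{6}$$

**Theorem 6.** *If any inequality in (6) fails, there is a blinded rule for which the test in Theorem 1(a) has power tending to one as $N\to\infty$. Conversely, suppose that (6) holds and*
$$\sum_{y\ne\emptyset}\max_a p(y\mid a)\le1 . \tag{7}$$
*Then some random $Y(\cdot)$ satisfying $H_0$ generates $p$, so no test valid over $H_0$ has power above its level.*

Condition (7) holds when household outbreaks are rare enough. The counterfactuals constructed in the converse need not satisfy Assumption 2.

Some condition like (7) is needed. In a household of three, write allocations as strings $a_1a_2a_3$ and consider the five sets
$$**0,\qquad 01*,\qquad 0{*}1,\qquad {*}01,\qquad 10* ,$$
where a star is a free coordinate. On each set, give probability $1/2$ to the outcome that exactly the starred members are infected. Give any remaining probability to $\emptyset$. Only cyclically consecutive sets intersect, so this defines a distribution, and (6) holds with equality.

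Under $H_0$, if a set's outcome occurs at its most vaccinated allocation, it occurs throughout the set. These five events each have probability $1/2$, and consecutive ones are incompatible. At most two can occur together, yet their probabilities sum to $5/2$. So $H_0$ fails. This is the pentagon inequality of Klyachko et al. (2008).

### 6.3 An exact threshold for one epidemic on a network

Consider a Reed–Frost epidemic on any known $d$-regular graph with $n$ vertices, all eligible. The following ingredients are independent.

1. Each person is exposed from outside with probability $\varepsilon\in(0,1)$. Exposure infects anyone who is not immune.
2. Each person, if vaccinated, becomes immune with probability $1-\theta$, where $0<\theta\le1$.
3. Each ordered pair of neighbours has a uniform variable $\xi_{jk}$ on $[0,1]$. An infected $j$ infects a non-immune $k$ if $\xi_{jk}\le\beta_{a_j}$, where $0<\beta_1<\beta_0<1$.

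Define
$$\Lambda=\theta\Big(\frac{1-\beta_1}{1-\beta_0}\Big)^d .$$

**Theorem 7.** *(a) Suppose $\Lambda>1$, and select the cases all of whose neighbours are unvaccinated non-cases. As $n\to\infty$ with the other parameters fixed, the test in Theorem 1(a) has power tending to one. For some $c>0$, the limit in Theorem 1(b) exceeds $cn$ with probability tending to one.*

*(b) Suppose $\Lambda\le1$. For every $n$, the data have exactly the same distribution as under a random $Y(\cdot)$ satisfying both $H_0$ and Assumption 3. No test valid over that class has power above its level.*

To interpret this, write $\theta=1-VE_S$, $(1-\beta_0)^d=e^{-R}$ and $(1-\beta_1)^d=e^{-R(1-VE_I)}$. Here $VE_S$ and $VE_I$ are the efficacies for susceptibility and infectiousness, and $R$ is the total infectious pressure exerted by an unvaccinated case. In this model, randomization alone can demonstrate an infectiousness effect if and only if
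$$R\cdot VE_I>-\log(1-VE_S).$$
Otherwise the same data could arise from a vaccine that preferentially protects the most infectious people.

## 7 Concluding remarks

Under Bernoulli randomization, the principal stratum infectiousness effect can be tested in finite samples with no restriction on interference. The number of essential vaccinations can be bounded from below in the same generality. Under monotonicity, so can the number of infections averted through reduced infectiousness. The proofs of Theorems 1 and 4 do not use the meaning of $Y$. They apply equally to asking whether an encouragement affects other people only through its recipient's uptake.

The inferences are one-sided, and strong protection against infection can hide an infectiousness effect. Section 6 shows that neither limitation can be removed without further assumptions.

Three questions remain open. We do not know whether the correction in Theorem 1(b) is necessary at conventional levels. We have shown the limit for $\Delta$ to be sharp only for pairs with $\alpha\le1/2$. Finally, the full set of testable implications when (7) fails is unknown.

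## APPENDIX

We use two standard facts. First, if $X$ is an integer random variable, $c\ge0$ is nonincreasing and $\Pr(X\ge t)\le\gamma$, then
$$\mathbb E\{c(X)1(X\ge t)\}\le\gamma\,\mathbb E\,c(X), \tag{8}$$
because oppositely monotone functions of $X$ have nonpositive covariance. Second, a binomial variable $X$ with $M$ trials satisfies $\Pr(X-\mathbb EX\ge t)\le e^{-2t^2/M}$ for $t\ge0$ (Hoeffding, 1963).

### Proof of Lemma 1

Let $y=Y(a)$ and
$$T=\{j\in y:\ e_{jk}(0,a_k)=1\text{ for some }k\notin y\}.$$
Under $a$, no source lies outside $y$ and no arc leaves $y$. Hence $T\subseteq a$.

Let $D\subseteq y\cap a$. By monotonicity, $Y(a\setminus D)\supseteq y$. Under $a\setminus D$ there is still no source outside $y$, and an arc leaves $y$ exactly when $D$ meets $T$. So $Y(a\setminus D)=y$ if and only if $D\cap T=\emptyset$. The largest dispensable set is therefore $(S(a)\cap a)\setminus T$, and $K(a)=|S(a)\cap T|$. ∎

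The set $T$ depends only on $y$ and $a\setminus y$. Since the rule is blinded, it follows that under Assumption 3,
$$F(a\setminus j)=F(a)-1\qquad\text{for every } j \text{ in the largest dispensable set.} \tag{9}$$

### Proof of Lemma 2

The map $G_a(y)=Y(a\setminus y)$ is nondecreasing in $y$. The iterates $y_t$ therefore increase to a fixed point $Y^\circ(a)$. By induction on $t$,
$$G_a(z)\subseteq z\quad\Longrightarrow\quad Y^\circ(a)\subseteq z. \tag{10}$$

(a) The inclusions follow from $y_1=Y(a)$ and Assumption 2. If $a\subseteq a'$, then $G_{a'}(y)\subseteq G_a(y)$ for every $y$, so (10) gives $Y^\circ(a')\subseteq Y^\circ(a)$.

If $j\in y=Y^\circ(a)$, then $G_{a\setminus j}(y)=G_a(y)=y$. So $Y^\circ(a\setminus j)\subseteq y$ by (10), and monotonicity gives equality. This is $H_0$.

(b) Let $z=Z(a)$. Applying $H_0$ repeatedly gives $Z(a\setminus z)=z$. Hence $G_a(z)\subseteq z$, and (10) applies.

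(c) Let $z$ be the set reached in the modified epidemic. Under the allocation $a\setminus z$, no source lies outside $z$ and no arc leaves $z$. So $G_a(z)\subseteq z$, and $Y^\circ(a)\subseteq z$.

Conversely, $y=Y^\circ(a)$ satisfies $y=Y(a\setminus y)$. Hence $e_k(a_k)=0$ and $e_{jk}(0,a_k)=0$ for all $j\in y$ and $k\notin y$. This gives $z\subseteq y$. ∎

### Proof of Theorem 1

*A counting inequality.* For each $a$, fix a dispensable set $D(a)$ of size $F(a)$. For $j\in D(a)$ we have $Y(a\setminus j)=Y(a)$, and so $S(a\setminus j)=S(a)$. Also, $D(a)\setminus j$ is dispensable at $a\setminus j$. Thus
$$U(a\setminus j)=U(a)+1,\quad V(a\setminus j)=V(a)-1,\quad F(a\setminus j)\ge F(a)-1, \tag{11}$$
and in particular $K(a\setminus j)\le K(a)$.

A given $a'$ arises as $a\setminus j$ with $j\in D(a)$ in at most $U(a')$ ways, since $j$ must lie in $S(a')\setminus a'$. By Assumption 4, every function $g\ge0$ therefore satisfies
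$$\rho\sum_a\pi(a)\sum_{j\in D(a)}g(a\setminus j)\le\sum_{a'}\pi(a')\,U(a')\,g(a'). \tag{12}$$

*Parts (a) and (c).* For $u,f\ge0$, define
$$m(u,f)=\Pr(U=u,\ V=k+f,\ K\le k)\ \text{ in (a)},\qquad m(u,f)=\Pr(U=u,\ F=f)\ \text{ in (c)}.$$
On either event, $|D(A)|\ge f$. For $f\ge1$, apply (12) to the indicator of the event defining $m(u+1,f-1)$. By (11), together with (9) in part (c),
$$\rho f\,m(u,f)\le(u+1)\,m(u+1,f-1).$$

The binomial probabilities $b_M$ with parameters $M=u+f$ and $\alpha$ satisfy $\rho f\,b_M(f)=(u+1)\,b_M(f-1)$. Hence $m(M-f,f)/b_M(f)$ is nonincreasing in $f$.

The set $\{f:B(M-f,f)\le\gamma\}$ is an upper tail with $b_M$-probability at most $\gamma$. By (8), it carries at most a fraction $\gamma$ of $\sum_f m(M-f,f)$. Summing over $M$ proves (a), since $B=1$ when $V<k$. In (c) it gives $\Pr\{F>f_\gamma(U)\}\le\gamma$, as required.

*Part (b).* With $X$ binomial with parameters $u+f$ and $\alpha$, put
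$$H(u,f)=\frac{\Pr(X\le f)}{\Pr(X=f)}=\sum_{r=0}^f\prod_{i=1}^r\frac{\rho(f-i+1)}{u+i},\qquad x(u,f)=\frac{\rho f}{u+1}.$$
The function $H$ is nondecreasing in $f$, with $H(u,0)=1$, and
$$H(u,f)=1+x(u,f)\,H(u+1,f-1)\qquad(f\ge1). \tag{13}$$

For integers $s\ge1$ and real $x\ge0$, let
$$J(s,x)=\sum_{r\ge0}\prod_{i=1}^r\frac{(xs-\rho i)_+}{s+i}.$$
The sum is locally finite, so $J$ is continuous in $x$. Each factor is nondecreasing in both $x$ and $s$, and $J\ge1$. For $f\ge1$,
$$H(u+1,f-1)=J\big(u+1,\ x(u,f)\big).$$

Let $x_s>1$ be the unique solution of $(x-1)J(s,x)=1/\gamma-1$. Then
$$\tilde B(u,f)\le\gamma\quad\Longleftrightarrow\quad x(u,f)\ge x_{u+1}.$$
Since $J$ is nondecreasing in $s$, $x_s$ is nonincreasing in $s$. Consequently
$$c_s=J(s,x_s)=\frac{1/\gamma-1}{x_s-1}$$
is nondecreasing in $s$. Set $c_0=0$ and $h(u,f)=\min\{H(u,f),c_u\}$, which is nondecreasing in $f$.

Apply (12) with $g=h(U,F)/U$, taking $g=0$ when $U=0$. By (11), this gives $\mathbb E\,\delta(U,F)\le0$, where
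$$\delta(u,f)=x(u,f)\,h(u+1,f-1)-h(u,f)$$
and the first term is zero for $f=0$. Write $x=x(u,f)$. There are three cases.

- If $f=0$, then $\delta=-h(u,0)\ge-1$.
- If $f\ge1$ and $x<x_{u+1}$, then $H(u+1,f-1)\le c_{u+1}$. By (13), $\delta\ge xH(u+1,f-1)-H(u,f)=-1$.
- If $x\ge x_{u+1}$, then $h(u+1,f-1)=c_{u+1}$ and $h(u,f)\le c_u\le c_{u+1}$. Hence $\delta\ge(x-1)c_{u+1}\ge1/\gamma-1$.

In every case, $\delta(u,f)\ge\gamma^{-1}1\{\tilde B(u,f)\le\gamma\}-1$. Taking expectations gives $\Pr\{F>\tilde f_\gamma(U)\}\le\gamma$. ∎

*The expansion (1).* Let $\sigma^2=\alpha u$ and $f=u/\rho+z\sigma/(1-\alpha)+O(1)$. As $u\to\infty$, the central and local limit theorems for the binomial give
$$B(u,f)\to1-\Phi(z),\qquad \sigma\{x(u,f)-1\}\to z,\qquad H(u+1,f-1)/\sigma\to\Phi(z)/\phi(z).$$
Monotonicity of $B$ and $\tilde B$ in $f$ then yields (1).

### Proof of Theorem 2

By Lemma 2, $Y^\circ$ satisfies $H_0$. Theorem 1(a), applied to $Y^\circ$, gives $p(Y^\circ(A),A)>\gamma$ with probability at least $1-\gamma$. On that event, $y=Y^\circ(A)$ is feasible in (2), so $L_\Delta\le\Delta$.

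For (3), take any feasible $y$. Among the households containing a member of $y\setminus Y(A)$, let $k$ already have a case and let $l$ have none. Then $k+l\le|y\setminus Y(A)|$.

A household of the first kind loses at most one lone case and gains none. A household of the second kind gains at most one. So $y$ has at least $V-k$ vaccinated and at most $U+l$ unvaccinated lone cases.

Now $B(u,v)$ is the probability that the $v$th success precedes the $(u+1)$th failure. It is therefore nondecreasing in $u$ and nonincreasing in $v$. Hence $B(U+l,V-k)>\gamma$, which proves (3).

For (4), let $u=U+l$ and $v=V-k$ satisfy $B(u,v)>\gamma$. If $(1-\alpha)v-\alpha u>0$, then $u+v\le V/\alpha$, and Hoeffding's inequality gives
$$(1-\alpha)v-\alpha u\le\sqrt{V\log(1/\gamma)/(2\alpha)} .$$
Otherwise this inequality holds trivially. Divide by $1-\alpha$, and use $k+l\ge k+l/\rho$, which holds because $\rho\ge1$. ∎

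### Proof of Theorem 3

Fix $y$, and partition the allocations into classes according to $|a|$ and $a\cap(y\setminus S(y))$. Within a class, $\pi$ is constant and the number $v$ of vaccinees in $S(y)$ is hypergeometric. Let $c(v)$ be the fraction of the class's allocations at level $v$ that have outcome $y$.

Moving one dose from $S(y)$ to $E\setminus y$ defines a biregular bipartite graph between consecutive nonempty levels. By $H_0$ and Assumption 5, such a move preserves the outcome $y$. Counting edges gives $c(v-1)\ge c(v)$.

By (8), within each class,
$$\Pr\{Y(A)=y,\ p(y,A)\le\gamma\}\le\gamma\Pr\{Y(A)=y\}.$$
Summing over classes and over $y$ proves the first claim.

For the second, let $k\in E\setminus Y^\circ(a)$. Then $k\notin Y(a\setminus y_t)$ for every $t$. By Assumption 5 and induction, the iterates for $a\cup\{k\}$ equal those for $a$. So $Y^\circ$ satisfies Assumption 5 as well as $H_0$, and the first paragraph of the proof of Theorem 2 applies. ∎

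### Proof of Theorem 4

Expand $(1+s)^{F(a)}=\sum_{G\subseteq D(a)}s^{|G|}$. For $G\subseteq D(a)$, the allocation $a'=a\setminus G$ has the same outcome and selected set as $a$, and hence the same $s$. Assumption 6 gives $\pi(a)\le\pi(a')\prod_{j\in G}o_j$.

Let $W(a')=S(a')\setminus a'$. The map $(a,G)\mapsto(a',G)$ is injective, with $G\subseteq W(a')$ and $S(a)\setminus a=W(a')\setminus G$. The expectation is therefore at most
$$\sum_{a'}\pi(a')\sum_{G\subseteq W(a')}\ \prod_{j\in G}s\,o_j\prod_{j\in W(a')\setminus G}(1-s\,o_j)=\sum_{a'}\pi(a')=1 .$$
Markov's inequality gives the confidence limit. ∎

### Proof of Theorem 5

(a) The counts $U$ and $V$ are sums over independent households, and $\mathbb E(V-U/\rho)=\alpha\tau N$. The first assertion follows from (1).

For the second, construct a joint distribution of a household's outcomes without and with vaccine as follows.

1. For each $y\ni1$, put mass $\min\{p_0(y),p_1(y)\}$ on the pair $(y,y)$.
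2. The remaining $p_1$-mass on outcomes containing 1 is $\tau$. By Assumption 1, at least this much $p_0$-mass remains on such outcomes. Match the former to part of the latter.
3. Match the rest arbitrarily. In these pairs member 1 is uninfected when vaccinated.

This population satisfies Assumption 1 and generates the same data. In it, $K^*$ is binomial with parameters $N$ and $\alpha\tau$. Validity gives $\Pr(L>K^*)\le\gamma$, and Hoeffding's inequality gives (5).

(b) Assumption 2 gives $p_1(\{1,2\})\le p_0(\{1,2\})$, so $\tau=\{p_1(\{1\})-p_0(\{1\})\}_+$. The first assertion follows from (4) and $L_\Delta\ge0$.

In the construction above, step 2 pairs the unvaccinated outcome $\{1,2\}$ with the vaccinated outcome $\{1\}$. In step 3 the vaccinated outcome is $\emptyset$. The constructed population thus satisfies Assumption 2 and has $\Delta=K^*$, so (5) follows as before. ∎

### Proof of Theorem 6

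Suppose (6) fails at $(y,a,j)$. Select member $j$ of every household whose outcome is $y$ and whose other members are treated as in $a$. This rule is blinded.

Let $w>0$ be the probability of that treatment pattern for the other members. Then
$$V-U/\rho=\alpha wN\{p(y\mid a)-p(y\mid a\setminus j)\}+O_p(\sqrt N).$$
Hoeffding's inequality gives $B(U,V)\to0$ in probability.

For the converse, (7) allows us to choose disjoint intervals $I_y\subseteq[0,1]$ of length $\max_a p(y\mid a)$, one for each $y\ne\emptyset$. Draw $\xi$ uniformly on $[0,1]$. Set $Y(a)=y$ if $\xi$ lies in the initial segment of $I_y$ of length $p(y\mid a)$, and set $Y(a)=\emptyset$ if there is no such $y$. This generates $p$. By (6), withdrawing the vaccine from a member of $y$ does not shorten the segment, so $H_0$ holds. ∎

### Proof of Theorem 7

(a) The selected set $S=S(y,a)$ depends only on $y$ and $a\setminus y$, so the rule is blinded. The event $Y(a)=y$ is the intersection of two independent events:

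- Every $j\in S$ is exposed from outside, is not immune, and has $\xi_{jk}>\beta_{a_j}$ for all neighbours $k$.
- The epidemic on the graph with $S$ deleted infects exactly $y\setminus S$.

Indeed, when $Y(a)=y$, a selected case has no infected neighbour, and any transmission from it would infect a neighbour. Conversely, on the first event the members of $S$ are infected and affect nobody.

The first event has probability $\prod_{j\in S}\varepsilon\,\theta^{a_j}(1-\beta_{a_j})^d$. The second does not involve the treatments in $S$. So, given the outcome, $S$ and the treatments outside $S$, the members of $S$ are vaccinated independently with odds $\Lambda/\rho$. The corresponding probability $\alpha'$ exceeds $\alpha$, and
$$V-U/\rho=|S|\,\frac{\alpha'-\alpha}{1-\alpha}+O_p(\sqrt n). \tag{14}$$

It remains to bound $|S|$ from below. Choose greedily at least $n/(d^2+1)$ vertices at mutual distance at least three. For each chosen $j$, consider the event that

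- $j$ and its neighbours are unvaccinated;
- $j$ is exposed from outside and its neighbours are not;
- $\xi_{lk}>\beta_0$ on every arc $l\to k$ entering a neighbour $k$ of $j$.

These events are independent. Each implies $j\in S$, and each has probability $(1-\alpha)^{d+1}\varepsilon(1-\varepsilon)^d(1-\beta_0)^{d^2}>0$. Hence $|S|\ge c'n$ with probability tending to one, for some $c'>0$. Both assertions now follow from (14) and (1).

(b) Call $\{k:\xi_{jk}\le\beta_t\}$ the contact set of $j$ under treatment $t$. Its distribution is $Q_t(C)=\beta_t^{|C|}(1-\beta_t)^{d-|C|}$. The ratio $Q_1/Q_0$ is largest at $C=\emptyset$. So $\Lambda\le1$ gives $\theta Q_1(C)\le Q_0(C)$ for every $C$.

Construct a second population with the same outside exposures. Independently give each person one contact set $C$, used under both treatments, and one response to the vaccine, with
$$\Pr(C,\ \text{vaccine fails})=\theta Q_1(C),\qquad \Pr(C,\ \text{vaccine immunizes})=Q_0(C)-\theta Q_1(C).$$

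An unvaccinated person then has contact set distribution $Q_0$. A vaccinated person is immune with probability $1-\theta$, and otherwise has contact set distribution $Q_1$. The outcome therefore has the same distribution as in the first population under every allocation.

The second population satisfies Assumption 3, with $e_{jk}(a_j,a_k)$ free of $a_j$. By Lemma 2(c), $Y^\circ=Y$, and so $H_0$ holds. ∎
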